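# A Distributed Newton Method with the Third-Order Rate and O(d) Communication per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

The C2EDEN method of Liu, Chen, Luo and Lui sends one gradient and one Hessian column per round. When the Hessian is Lipschitz, it finds an $\epsilon$-stationary point in $O(d+\sqrt d\,\epsilon^{-3/2})$ rounds. We ask what such messages can achieve when the third derivative is Lipschitz instead, so that the Hessian may change arbitrarily fast.

We show that $\tilde O(d+\sqrt d\,L^{1/3}\Delta\epsilon^{-4/3})$ rounds suffice to find an $(\epsilon,L^{1/3}\epsilon^{2/3})$-second-order stationary point. Here $L$ is the Lipschitz constant of the third derivative and $\Delta$ is the initial gap. Thus the same factor $\sqrt d$ pays for the rate of third-order methods, although no third derivative is transmitted. We also prove that this factor is optimal, up to logarithms, among randomized methods that exchange directional derivatives.

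## 1 Introduction

We study the distributed problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where client $i$ holds $f_i$ and exchanges $O(d)$ numbers with a server in each round. The objective may be nonconvex.

Under this budget a Hessian takes $d$ rounds to transmit. Liu et al. [13] proposed C2EDEN, which streams the columns of the Hessian at a snapshot point and reuses the matrix for $d$ cubic Newton steps, following Doikov et al. [9]. Lipschitz continuity of the Hessian keeps the old matrix close to the current one.

Many objectives, including those in the experiments of [13], also have a Lipschitz third derivative. On a single machine this improves the rate from $\epsilon^{-3/2}$ to $\epsilon^{-4/3}$. However, a third derivative takes on the order of $d^2$ rounds to transmit. This raises the following question.

> *Can a snapshot Hessian alone deliver the third-order rate, and at what price in the dimension?*

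Three lines of work are relevant.

- **Taylor models.** The method of Birgin et al. [2] uses $O(\epsilon^{-4/3})$ third derivatives. Doikov and Grapiglia [10] replace them by lazy finite differences and use $O(d^{1/3}\epsilon^{-4/3})$ Hessians. Kabgani [11] and Zhou et al. [21] study implementations with still lower-order oracles. We know of no earlier bound of $o(d)\cdot\epsilon^{-4/3}$ rounds.
- **Accelerated first-order methods.** Carmon et al. [5] use $\tilde O(\epsilon^{-5/3})$ gradients when both the gradient and the third derivative are Lipschitz. Lower bounds in unrestricted dimension appear in [6, 7, 19, 20].
- **Preconditioning by old Hessians.** Adil et al. [1] obtain $\tilde O(d+d^{1/3}\epsilon^{-3/2})$ gradients, and Wu et al. [18] prove matching trade-offs between gradient and Hessian queries. Both assume a Lipschitz Hessian.

**Table 1.** Rounds of $O(d)$ communication needed to find an $\epsilon$-stationary point. A Hessian is charged $d$ rounds and a third derivative $d^2$. Lipschitz constants and $\Delta$ are suppressed.

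| Method | Lipschitz derivatives | Rounds |
|---|---|---|
| C2EDEN [13] | $\nabla^2f$ | $O(d+\sqrt d\,\epsilon^{-3/2})$ |
| Adil et al. [1] | $\nabla^2f$ | $\tilde O(d+d^{1/3}\epsilon^{-3/2})$ |
| Carmon et al. [5] | $\nabla f,\ \nabla^3f$ | $\tilde O(\epsilon^{-5/3})$ |
| Birgin et al. [2] | $\nabla^3f$ | $O(d^2\epsilon^{-4/3})$ |
| Doikov and Grapiglia [10] | $\nabla^3f$ | $O(d^2+d^{4/3}\epsilon^{-4/3})$ |
| **Theorem 3.4** | $\nabla^3f$ | $\tilde O(d+\sqrt d\,\epsilon^{-4/3})$ |
| **Theorem 4.5** (lower bound) | $\nabla^3f$ | $\tilde\Omega(\sqrt d\,\epsilon^{-4/3})$ |

Our starting point is a dichotomy. Along a descent path, either a shifted snapshot Hessian remains a constant-factor preconditioner, or any direction witnessing its failure leads to a much lower function value.

Nesterov [15] showed that the Hessian of a *convex* function controls its third derivative. We obtain a nonconvex substitute by the "until proven guilty" principle of [5], and combine it with accelerated preconditioned steps, as in [1]. The resulting Snapshot-PrEconditioned DistributEd Newton (SPEDEN) method has the following properties.

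- Clients send only values, gradients and Hessian-vector products, and store $O(d)$ numbers.
- It needs no Lipschitz constant for the gradient or Hessian, and no similarity between clients.
- It finds second-order stationary points, with a curvature tolerance independent of $d$.
- Its factor $\sqrt d$ is optimal up to logarithms, even against methods that stream the third derivative.

**Paper Organization.** Section 2 gives the assumptions and the communication model. Section 3 presents SPEDEN and its analysis. Section 4 proves the lower bound, and Section 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_M=\sqrt{v^\top Mv}$, and $e_j$ for the standard basis vectors. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Assumption 2.1.** Each $f_i$ is twice differentiable. The global objective is three times differentiable, and $\|\nabla^3f(x)-\nabla^3f(y)\|\le L\|x-y\|$ for all $x,y$.

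**Assumption 2.2.** The initial point satisfies $f(x_0)-\inf f\le\Delta$.

**Definition 2.3.** A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$. It is $(\epsilon,\epsilon')$-second-order stationary if also $\nabla^2f(x)\succeq-\epsilon'I$.

**Definition 2.4.** In each round of a *derivative method*, the server chooses $x,u,v\in\mathbb R^d$, adaptively and possibly at random. By aggregating the clients' replies it learns

$$f(x),\qquad \nabla f(x),\qquad \nabla^2f(x)u,\qquad \nabla^3f(x)[u,v,\cdot].$$

C2EDEN and SPEDEN are derivative methods that never use the last item.

Throughout, we put

$$T=L^{1/3}\Delta\epsilon^{-4/3}.$$

Replacing $f(x)$ by $L^{1/3}\epsilon^{-4/3}f((\epsilon/L)^{1/3}x)$ makes $L=\epsilon=1$ and turns the gap into $T$. It divides Hessians by $L^{1/3}\epsilon^{2/3}$.

We use the following consequence of the analysis of the randomized Lanczos method.

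**Lemma 2.5** ([12]). *Let $S$ be a symmetric $d\times d$ matrix and $\eta,\delta\in(0,\frac12]$. With $O(\eta^{-1/2}\log(d/\delta))$ products by $S$, one can find two vectors whose Rayleigh quotients are, with probability at least $1-\delta$, within $\eta\|S\|$ of $\lambda_{\min}(S)$ and $\lambda_{\max}(S)$ respectively.*

## 3 Algorithm and Main Results

We normalize $L=\epsilon=1$ throughout this section, except in the statement of Theorem 3.4.

### 3.1 The SPEDEN Method

The method searches for lower function values on small sets of points. Suppose $\nabla^2f(x)\succeq-r^2I$, and let $M=\nabla^2f(x)+2r^2I$. Given vectors $h,v,w$, rescale them to $\hat h,\hat v,\hat w$ of $M$-norm $r^2/3$, and define

$$\mathrm{Probe}(x,r;h,v,w)=\{x+t(\hat h\pm\hat v\pm\hat w):t\in\{\pm\tfrac12,\pm1\}\}.$$

The set is empty if one of the vectors is zero. Since $M\succeq r^2I$, its points lie within distance $r$ of $x$. Evaluating $f$ on it takes $O(1)$ rounds.

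Set $R=2\lceil\sqrt d\rceil$, $r=2000R$ and $c_1=1/4000$. We have not optimized the constants.

**Algorithm 1: SPEDEN$(x_0,\delta)$.** Start from $x=x_0$ and repeat the following epoch.

1. Set $z=x$. The clients send the columns of $\nabla^2f_i(z)$ in $d$ rounds.
2. If $\nabla^2f(z)$ has a unit eigenvector $v$ with eigenvalue below $-r^2$, move $x$ to the better of $z\pm rv$ and end the epoch.
3. Set $M=\nabla^2f(z)+2r^2I$.
4. Repeat $R/2$ times: call Step, and call it once more if that call *lands*.

**Algorithm 2: Step.** The call ends as soon as $x$ is moved.

1. Apply Lemma 2.5 to $S=M^{-1/2}(\nabla^2f(x)+I)M^{-1/2}$ with $\eta=1/(30r^2)$. In the $k$-th call overall, use failure probability $\delta/(2k^2)$. Multiply the two resulting vectors by $M^{-1/2}$.
2. Suppose one of these vectors $v$ violates
$$\frac1{5r^2}\le\frac{v^\top(\nabla^2f(x)+I)v}{v^\top Mv}\le2.\tag{2}$$
   - (a) If $v^\top\nabla^2f(x)v<-\|v\|^2/2$, move to the better of $x\pm v/\|v\|$.
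   - (b) Otherwise put $h=x-z$, move to the best point of
   $$\{z+h/2,\ z+3h/2\}\cup\mathrm{Probe}(z,r;h,v,v),\tag{3}$$
   and end the epoch.
3. If $\|\nabla f(x)\|\le1$, output $x$ and halt.
4. Put $A=\nabla^2f(x)+2I$, and let $P$ be the approximate inverse defined below. Compute $\lambda=\|\nabla f(x)\|_P$. If $\lambda\ge c_1$, put $u=c_1P\nabla f(x)/(8\lambda)$ and move to the best of $x\pm u$, $x\pm u/2$.
5. Starting at $y_0=x$, iterate
$$G_t=\nabla f(y_t)+2(y_t-x),\qquad y_{t+1}=y_t-PG_t$$
until $\|G_t\|\le\frac12$, and call the last iterate $y$.
   - After each update, evaluate $f$ on $\mathrm{Probe}(x,1;\frac{y_t+y_{t+1}}2-x,PG_t,PG_{t+1})$.
   - At the end, evaluate it on $\mathrm{Probe}(x,1;y-x,y-x,y-x)$.
   - If a probed point has value at most $f(x)-1$, move there immediately. If none does, move to $y$. In this case the call *lands*.

Chebyshev approximation gives a polynomial $q$ of degree $O(r)$ with $|1-sq(s)|\le\frac18$ on $[1/(10r^2),4]$. We take

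$$P=M^{-1/2}q(M^{-1/2}AM^{-1/2})M^{-1/2}.$$

The server knows $M$, so a product with $P$ costs $O(R)$ Hessian-vector products at $x$.

### 3.2 Convergence Analysis

Let $O_u(t)=t\langle\nabla f(x),u\rangle+\frac{t^3}6\nabla^3f(x)[u,u,u]$ be the odd part of the Taylor polynomial. Assumption 2.1 gives

$$\min_\pm f(x\pm tu)\le f(x)-|O_u(t)|+\frac{t^2}2u^\top\nabla^2f(x)u+\frac{t^4}{24}\|u\|^4,\tag{4}$$

$$\|\nabla^2f(x+h)-\nabla^2f(x)-\nabla^3f(x)[h]\|\le\tfrac12\|h\|^2.\tag{5}$$

We first show that an unsuccessful probe bounds the third derivative.

**Lemma 3.1.** *Let $r>0$, $\nabla^2f(x)\succeq-r^2I$ and $M=\nabla^2f(x)+2r^2I$. If $f>f(x)-r^4$ on $\mathrm{Probe}(x,r;h,v,w)$, then*

$$|\nabla^3f(x)[h,v,w]|\le144\,r^{-2}\|h\|_M\|v\|_M\|w\|_M.$$

*Proof.* We may assume the vectors are nonzero. Each $u=\hat h\pm\hat v\pm\hat w$ satisfies $u^\top\nabla^2f(x)u\le r^4$ and $\|u\|\le r$. By (4),

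$$|O_u(1)|\le1.6r^4,\qquad |O_u(\tfrac12)|\le1.2r^4.$$

Hence $|\nabla^3f(x)[u,u,u]|=8|O_u(1)-2O_u(\frac12)|\le32r^4$. Polarization gives

$$|\nabla^3f(x)[\hat h,\hat v,\hat w]|=\frac1{24}\Big|\sum_{s,s'=\pm1}ss'\,\nabla^3f(x)[\hat h+s\hat v+s'\hat w]^3\Big|\le\frac{16}3r^4.$$

Undoing the rescaling proves the claim. ∎

The next lemma takes the place of Hessian Lipschitz continuity.

**Lemma 3.2.** *Let $R\ge1$, $r=2000R$, $\nabla^2f(z)\succeq-r^2I$ and $M=\nabla^2f(z)+2r^2I$. Suppose $h=x-z$ satisfies $\|h\|\le R$, and $f(x)\le f(z)+1$. For every $v$, either some point of (3) has value at most $f(z)-R^4$, or*

$$|v^\top(\nabla^2f(x)-\nabla^2f(z))v|\le\tfrac18v^\top Mv.\tag{6}$$

*Proof.* Suppose there is no such point. Every cubic polynomial $p$ with $p(0)=0$ satisfies

$$p''(0)=-20p(\tfrac12)+16p(1)-4p(\tfrac32).$$

Apply this to the cubic Taylor polynomial of $\phi(t)=f(z+th)-f(z)$, whose remainder is at most $t^4R^4/24$. We have $\phi(1)\le R^4$ and $\phi(\frac12),\phi(\frac32)>-R^4$. Therefore $h^\top\nabla^2f(z)h\le42R^4$, and

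$$\|h\|_M^2\le42R^4+2r^2R^2\le(r^2/1200)^2.$$

By (5) and Lemma 3.1, the left side of (6) is at most $\big(\frac{144}{1200}+\frac{R^2}{2r^2}\big)v^\top Mv$. ∎

We now analyze one call of Step. Put $c_2=c_1^2/50$.

**Lemma 3.3.** *Suppose that at the $k$-th call $\|x-z\|\le R$, $f(x)\le f(z)+1$, and the Lanczos estimates are accurate. The call takes $O\big(R\log(dk(2+\|\nabla^2f(x)\|)/\delta)\big)$ rounds and has one of four outcomes.*

1. *It outputs a $(1,1)$-second-order stationary point.*
2. *It ends the epoch at a point of value at most $f(z)-R^4$.*
3. *It moves by at most $1$ and decreases $f$ by at least $c_2$. The decrease is at least $\frac15$ if $\|\nabla f(x)\|\le1$.*
4. *It lands at $y$ with $\|y-x\|\le1$, $\|\nabla f(y)\|\le1$ and $f(y)\le f(x)+\frac1{10}$. This happens only if $\|\nabla f(x)\|>1$.*

*Proof.* Write $H=\nabla^2f(x)$.

*Line 2.* In case (a), inequality (4) gives a decrease of at least $\frac14-\frac1{24}\ge\frac15$. In case (b), we have $v^\top(H+I)v\ge\|v\|^2/2$, so

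$$v^\top(H+I)v\le v^\top(H+2r^2I)v\le4r^2\,v^\top(H+I)v.$$

If (6) held, the middle term would lie between $\frac78v^\top Mv$ and $\frac98v^\top Mv$, and (2) would follow. So (6) fails, and Lemma 3.2 gives outcome 2.

*Line 3.* Now both vectors satisfy (2). Then $\|S\|\le2+\eta\|S\|$, so $\|S\|\le3$ and $\lambda_{\min}(S)\ge1/(10r^2)$. In particular $H\succeq-I$, which justifies the output. We also obtain $A\succeq I$ and $M/(10r^2)\preceq A\preceq4M$. Hence

$$\tfrac78A^{-1}\preceq P\preceq\tfrac98A^{-1}.\tag{7}$$

*Line 4.* If $\lambda\ge c_1$, then $\langle\nabla f(x),u\rangle\ge c_1^2/8$ and $\|u\|_A^2\le9c_1^2/512$. Since

$$8O_u(\tfrac12)-O_u(1)=3\langle\nabla f(x),u\rangle,$$

one of $|O_u(\frac12)|$ and $|O_u(1)|$ is at least $c_1^2/24$. The last two terms of (4) sum to at most $\|u\|_A^2$. The decrease is therefore at least $c_1^2(\frac1{24}-\frac9{512})\ge c_2$.

*Line 5.* Write $\|\cdot\|_*=\|\cdot\|_{A^{-1}}$. Here $\|G_0\|_*\le\sqrt{8/7}\,c_1$. We show by induction that $\|G_t\|_*\le2^{-t}\|G_0\|_*$ until a probe succeeds.

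If this holds through index $t$, then (7) gives

$$\|y_s-x\|_A\le\tfrac94\|G_0\|_*\le\tfrac1{1200}\qquad(s\le t+1).$$

Let $\bar H$ be the average Hessian on the segment $[y_t,y_{t+1}]$. Then

$$G_{t+1}=(I-AP)G_t-(\bar H-H)PG_t.$$

By (5), $\bar H-H$ differs from $\nabla^3f(x)[\frac{y_t+y_{t+1}}2-x]$ by at most $\frac12\cdot1200^{-2}$ in norm. Put $w=PG_{t+1}$. If the probe is unsuccessful, Lemma 3.1 gives

$$|w^\top(\bar H-H)PG_t|\le\tfrac18\|PG_t\|_A\|w\|_A.$$

Together with (7), this yields

$$\tfrac78\|G_{t+1}\|_*^2\le w^\top G_{t+1}\le\big(\tfrac18+\tfrac9{64}\big)\|G_t\|_*\cdot\tfrac98\|G_{t+1}\|_*.$$

Thus $\|G_{t+1}\|_*\le\frac12\|G_t\|_*$, which completes the induction.

Since $\|G_t\|\le\|A\|^{1/2}\|G_t\|_*$, the loop stops after $O(\log(2+\|H\|))$ updates of $O(R)$ rounds each. A successful probe gives outcome 3. Otherwise $\|\nabla f(y)\|\le\frac12+\frac1{600}$. With $a=\|y-x\|_A$, the final probe and Taylor's theorem give

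$$f(y)-f(x)\le\|G_0\|_*a+\tfrac12a^2+24a^3+\tfrac1{24}a^4\le\tfrac1{10}.$$

This is outcome 4. ∎

We can now state the convergence guarantee.

**Theorem 3.4.** *Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$, SPEDEN outputs an $(\epsilon,L^{1/3}\epsilon^{2/3})$-second-order stationary point within*

$$O\Big(\big(d+\sqrt d\,L^{1/3}\Delta\epsilon^{-4/3}\big)\,\iota\Big)$$

*rounds, where*

$$\iota=\log\frac{1+d+T+L^{-1/3}\epsilon^{-2/3}\|\nabla^2f(x_0)\|}{\delta}.$$

*Proof.* All Lanczos estimates are accurate with probability at least $1-\sum_k\delta/(2k^2)\ge1-\delta$. We work on this event.

Consider a repetition in line 4 of Algorithm 1 that neither halts nor ends the epoch. By Lemma 3.3, it is either a descent step, or a landing followed by a decrease of at least $\frac15$. In both cases it moves by at most $2$ and decreases $f$ by at least $c_2$. By induction, the hypotheses of Lemma 3.3 hold at every call.

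Every epoch except the last therefore decreases $f$ by at least $c_2R/2$. For an epoch ending in line 2 of Algorithm 1, this follows from (4). Hence there are $O(1+T/R)$ epochs and $O(R+T)$ calls of Step.

It remains to bound the Hessians at which Step is called. Each epoch moves by at most $r$. So all these points lie within some distance $R_0=O(R+T)$ of $x_0$, and we may assume $R_0^4>T+1$. Their values are at most $f(x_0)+1$.

No point has value at most $f(x_0)-R_0^4$. Thus (4) gives $\nabla^2f(x_0)\succeq-(2000R_0)^2I$, and Lemma 3.2 with $z=x_0$ and radius $R_0$ gives

$$\|\nabla^2f(x)\|\le2\|\nabla^2f(x_0)\|+O(R_0^2).$$

Each call consequently costs $O(R\iota)$ rounds. The total is

$$O\big(d(1+T/R)+(R+T)R\iota\big)=O\big((d+\sqrt d\,T)\iota\big).\qquad∎$$

**Remark 3.5.** Suppose the Hessian is also $L_2$-Lipschitz. Ignoring constants and logarithms, the leading term of Theorem 3.4 is smaller than that of C2EDEN when $\epsilon<L_2^3/L^2$. It is smaller than that of [1] when $\epsilon<L_2^3/(dL^2)$.

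## 4 The Lower Bound

We force a method to solve $\tilde\Omega(T)$ linear systems, each costing $\Omega(m)$ rounds on average, where $m\asymp\sqrt d$. A single matrix cannot serve for all of them, because it can be learned in $d$ rounds. However, a bounded fourth derivative allows a matrix of norm $m^2$ to be replaced over a distance of order $m$. We therefore use a new matrix after every $m$ systems.

Hidden vectors prevent the method from skipping ahead. Hidden directions with flat activations come from Carmon et al. [6], and hidden paths in low dimension from [4, 17]; nested paths also appear in [8]. The use of Wishart Schur complements follows Braverman et al. [3]. Notation in this section is independent of Section 3, and $m$ is sufficiently large.

### 4.1 Linear Systems with a Common Matrix

A Wishart matrix with $N$ degrees of freedom is $G^\top G$, where $G$ is a standard Gaussian matrix with $N$ rows. We use two known facts.

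- **(W1)** [14, Theorem 3.2.10] Partition a Wishart matrix into blocks. Given $W_{11}$, the rows of $W_{21}$ are independent $\mathcal N(0,W_{11})$. The Schur complement of $W_{11}$ is independent of $(W_{11},W_{21})$ and is Wishart with $N-\dim W_{11}$ degrees of freedom.
- **(W2)** [16] If $G$ is $N\times k$ with $N\ge k$, then for $s>0$,
$$\Pr[s_{\min}(G)\le s(\sqrt N-\sqrt{k-1})]\le(Cs)^{N-k+1}+e^{-cN}.$$

Let $W$ be Wishart of size $m^2$ with $m^2+m$ degrees of freedom. Put $\Lambda=\mathrm{diag}(m^{-1/2}I_m,I_{m^2-m})$.

**Lemma 4.1.** *There is an absolute constant $C_0\ge1$ such that $K=C_0\Lambda W\Lambda$ satisfies $I\preceq K\preceq Cm^2I$ with probability at least $1-Ce^{-cm}$.*

*Proof.* With the stated probability, (W2) gives $\|W^{-1}\|\le C$, and the Gaussian norm bound gives $\|W\|\le Cm^2$. By (W1), the leading $m\times m$ block of $W^{-1}$ is the inverse of a Wishart matrix with $2m$ degrees of freedom. By (W2), its norm is at most $C/m$.

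Both diagonal blocks of the positive definite matrix $\Lambda^{-1}W^{-1}\Lambda^{-1}$ thus have bounded norm, and so does the whole matrix. ∎

Fix $J\subseteq\{1,\dots,m\}$ and consider the following game. A player adaptively requests products with $W$. Let $\mathcal V$ be the span of the requested vectors and of the solutions released so far. The *residual* $\xi_j$ is the unique vector in $\mathcal V^\perp\cap(e_j+W\mathcal V)$.

Whenever an unreleased $j\in J$ has $\|\xi_j\|\le\frac12$, a referee *releases* the exact solution $W^{-1}e_j$ and recomputes the residuals. After $\lfloor m^2/4\rfloor$ products, the referee reveals $W$ and releases everything.

**Lemma 4.2.** *The game has the following properties.*

1. *Given the history before a request, every unreleased $j$ and every fixed $y$ satisfy*
$$\Pr\Big[\|W^{-1}e_j-y\|\le\tfrac1{200\sqrt m}\Big]\le Ce^{-cm}.$$
2. *Each product can be assigned a nonnegative charge, of conditional expectation at most $C/m$, such that the total charge is at least $|J|/2$ once all of $J$ is released.*

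*Proof.* Let $B$ be a basis matrix of $\mathcal V$, and put

$$W'=W-WB(B^\top WB)^{-1}B^\top W.$$

The subtracted term is known to the player. We show inductively that, until $W$ is revealed, $W'$ is conditionally Wishart on $\mathcal V^\perp$. Its dimension $D$ and degrees of freedom $N$ will satisfy

$$D\ge m^2/2,\qquad m\le N-D\le3m.\tag{8}$$

We also track the volume $V$ of the parallelepiped spanned by the unreleased residuals. Initially $V=1$.

*A product.* A request in $\mathcal V$ changes nothing, so we may take a unit vector $u\in\mathcal V^\perp$. By (W1), $W'u=X^2u+Xg$, where $X^2\sim\chi^2_N$ and $g$ is an independent standard Gaussian vector on $(\mathcal V+\mathbb Ru)^\perp$. The new Schur complement has parameters $(D-1,N-1)$. Residuals change by the linear map

$$\xi\mapsto\xi-\langle u,\xi\rangle(u+g/X).$$

Choose an orthonormal basis for the span of the $k\ge1$ unreleased residuals whose first $k-1$ vectors are orthogonal to $u$. The map fixes those vectors. Write the last one as $u'\sin\phi+u\cos\phi$, where the unit vector $u'$ is orthogonal to $u$ and to the others.

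Let $\zeta=\langle g,u'\rangle$, and let $Y$ be the norm of the part of $g$ orthogonal to $u'$ and the first $k-1$ vectors. Then $Y^2\sim\chi^2_{D-k-1}$, and $V$ is multiplied by

$$\left\|\begin{pmatrix}1&-\zeta/X\\0&Y/X\end{pmatrix}\begin{pmatrix}\sin\phi\\ \cos\phi\end{pmatrix}\right\|\ge\left\|\begin{pmatrix}1&\zeta/Y\\0&X/Y\end{pmatrix}\right\|^{-1}\ge\exp\Big(-\frac{|\zeta|+|X-Y|}Y\Big).$$

Charge this product $(|\zeta|+|X-Y|)/Y$, and charge every product an additional $8/m$. By (8), $\mathbb E(X-Y)^2=O(1)$ and $\mathbb EY^{-2}=O(m^{-2})$. The expected charge is therefore $O(1/m)$ by Cauchy–Schwarz.

*A release.* Since $V>0$, we have $\xi_j\ne0$. The component of $W^{-1}e_j$ in $\mathcal V^\perp$ is $y_j=(W')^{-1}\xi_j$, and the other component is a known affine function of $y_j$.

Take the first coordinate of $\mathcal V^\perp$ along $\xi_j$. Put $\beta=(W'_{22})^{-1}W'_{21}$, $w=W'_{11}-\beta^\top W'_{22}\beta$ and $E=[\beta,\ I]$. Then

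$$W'=w\,e_1e_1^\top+E^\top W'_{22}E,\qquad y_j=\frac{\|\xi_j\|}w\,(1,-\beta).\tag{9}$$

So the release reveals exactly $(w,\beta)$. By (W1), $w\sim\chi^2_{N-D+1}$ is independent of $(\beta,W'_{22})$. Given $W'_{22}$, the density of $\beta$ is proportional to

$$\det(W'_{22})^{1/2}\exp(-\tfrac12\beta^\top W'_{22}\beta).$$

Multiplying by the Wishart density shows that, given $\beta$, the matrix $W'_{22}$ is Wishart with $N+1$ degrees of freedom and covariance $(EE^\top)^{-1}$. The new Schur complement is $E^\top W'_{22}E$. It is therefore standard Wishart on the orthogonal complement of $y_j$, with parameters $(D-1,N+1)$. There are at most $m$ releases and $m^2/4$ products, so (8) persists.

A release changes every other residual by a multiple of $\xi_j$. These changes preserve the volume, and deleting $\xi_j$ then multiplies it by at least $1/\|\xi_j\|\ge2$.

If all indices are released in this way, the final empty volume is $1$, so the charges sum to at least $|J|\ln2$. If $W$ is revealed instead, the additional charges sum to at least $m$. This proves property 2.

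For property 1, apply (9) to an unreleased index, for which $\|\xi_j\|>\frac12$. The vector $\beta/w$ is rotation invariant, and $\|\beta\|^2$ is distributed as $\chi^2_{D-1}/\chi^2_{N-D+2}$. Outside an event of probability $Ce^{-cm}$, we have $w\le8m$ and $\|\beta\|^2\ge m/32$. Hence

$$\|\xi_j\|\,\|\beta\|/w\ge1/(100\sqrt m).$$

A uniform point on a sphere in dimension $D-1$ lies within half the radius of any fixed point with probability at most $e^{-cD}$. ∎

### 4.2 The Hard Instance

Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$p(r)=\int_0^r(1-\sigma(s-2))\,ds,\qquad \pi(w)=p(\|w\|)\frac w{\|w\|},\qquad \Psi(r)=\int_0^r\sigma(s-1)\,ds.$$

The map $\pi$ is the identity on the ball of radius $2$. It is $1$-Lipschitz, and $\|\pi\|\le3$.

Take integers $h\ge1$ and $b\ge8(h+1)$, and put $\tau=b^{h+2}$. The variables are:

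- a clock $t\in\mathbb R$;
- two registers $w_{\ell,0},w_{\ell,1}\in\mathbb R^m$ for each level $\ell=0,\dots,h$;
- two vectors $q_0,q_1\in\mathbb R^{m^2}$, where we write $q_k$ for $q_{k\bmod2}$.

**Keys.** A key is a pair $\alpha=(\ell,i)$ with $i\in\mathbb Z$. It carries an independent uniform unit vector $v_\alpha\in\mathbb R^m$. Define its overlap and two activations by

$$a_\alpha=\langle v_\alpha,\pi(w_{\ell,i\bmod2}/b^\ell)\rangle,\qquad \tilde s_\alpha=\sigma(4a_\alpha-1),\qquad s_\alpha=\sigma(4a_\alpha-2).$$

In terms of its local time $u=t/b^\ell-ib$, put

$$\kappa_\alpha=\sigma(u)-\sigma(u-b-2),\quad \theta_\alpha=\sigma(u-1)-\sigma(u-b-1),\quad \omega_\alpha=\sigma(u-1)-\sigma(u-3).$$

The key is *live* when $u\in[1,b+2]$, and then $\kappa_\alpha=1$. Each level has one or two live keys, and $\sum_i\theta_{(\ell,i)}=1$.

The key's *window* is the set of times with $u\in(2,3)$. There $\omega_\alpha=1$, and $\alpha$ is the only live key of its level. Keys sharing a register have disjoint time supports.

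**Penalties.** Put $S_0=0$. For $1\le\ell\le h$, let $S_\ell$ be the $b^{\ell+1}$-periodic function given on $u\in[0,b]$ by

$$S_\ell=b^\ell\big(3b+2u-2b\,\sigma(u-2)\big).$$

Thus $S_\ell'(t)=2$ outside the windows of level $\ell$. Also put

$$S_{h+1}(t)=\tau+2\int_{-\infty}^t\big(\sigma(s+1)-\sigma(s-\tau-1)\big)ds,\qquad g(t)=-t+2\int_{-\infty}^t\sigma(s-\tau)\,ds.$$

For $\ell\ge1$ we have $b^{\ell+1}\le S_\ell\le4b^{\ell+1}$, so $S_{\ell+1}\ge S_\ell$. Moreover $g'\ge-1$, and $g'+S_{h+1}'\ge1$ for $t\ge0$. Define

$$F=g+\sum_{\ell=0}^h(S_{\ell+1}-S_\ell)(1-Z_\ell),\qquad Z_\ell=\sum_i\theta_{(\ell,i)}s_{(\ell,i)}.$$

Before time $\tau$, this term pushes the clock forward when the registers hold all live keys.

**Linear systems.** Call $i\in\{0,\dots,b^{h+1}-1\}$ a *cut* if all its $h+1$ base-$b$ digits lie in $[3,b-2]$. The number of cuts is

$$N_{\rm cut}=(b-4)^{h+1}\ge b^{h+1}/2.$$

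Write $i+1=k(i)m+j(i)-1$ with $1\le j(i)\le m$. For $0\le k\le b^{h+1}$, take independent matrices $K_k=C_0\Lambda W_k\Lambda$ as in Lemma 4.1. Define

$$\vartheta_k=\sigma\big(\tfrac{3t}{mb}-3k+1\big)-\sigma\big(\tfrac{3t}{mb}-3k-3\big),\qquad \varphi_i=\kappa_{(0,i)}\kappa_{(0,i+1)}.$$

The $\vartheta_k$ of equal parity have disjoint supports, and so do all the $\varphi_i$. On the support of $\varphi_i$ we have $\vartheta_{k(i)}=1$. For a small absolute constant $\gamma$, put

$$U=\frac{\|q_0\|^2+\|q_1\|^2}2+\frac{m^2}2\sum_k\vartheta_k^2\,\pi(q_k/m)^\top(K_k-I)\,\pi(q_k/m)-\gamma\sum_{i\text{ cut}}\varphi_i\,\langle e_{j(i)},\pi(q_{k(i)})\rangle.$$

Let $\rho=\gamma/(500C_0)$. For a cut $i$, define its solution and its gate by

$$q_i^*=\gamma K_{k(i)}^{-1}e_{j(i)},\qquad \chi_i=1-\sigma\big(\|q_{k(i)}-q_i^*\|/\rho-1\big).$$

For all other integers $i$, put $\chi_i=1$.

**Links.** A link $\alpha\to\alpha'$ pulls a register toward $v_{\alpha'}$ when $\alpha$ is active. There are five kinds. The extra source $\star$ has $\tilde s_\star=1$.

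| Kind | Source $\alpha$ | Target $\alpha'$ | Coefficient $c_{\alpha\alpha'}$ |
|---|---|---|---|
| back | $(\ell,i)$ | $(\ell,i)$ or $(\ell,i-1)$ | $\kappa_\alpha\kappa_{\alpha'}$ |
| up | $(\ell,i)$ | any key of level $\ell+1$ | $\kappa_\alpha\kappa_{\alpha'}$ |
| down | $(\ell,i)$ | any key of level $\ell-1$ | $\omega_\alpha\kappa_{\alpha'}$ |
| start | $\star$ | any key of level $h$ | $(1-\sigma(t/b^h))\kappa_{\alpha'}$ |
| forward | $(0,i)$ | $(0,i+1)$ | $\varphi_i\chi_i$ |

Let $\eta=c_3/b^2$, where the small constant $c_3$ is chosen after $\gamma$. The hard function is

$$f=F+U+\sum_{\ell,j}b^\ell\,\Psi(\|w_{\ell,j}\|/b^\ell)-\Gamma,\qquad \Gamma=\eta\sum_{\alpha\to\alpha'}b^{\mathrm{level}(\alpha')}c_{\alpha\alpha'}\,\tilde s_\alpha\,(3+a_{\alpha'}).\tag{10}$$

All sums are locally finite, so $f$ is smooth.

**Lemma 4.3.** *Suppose every $K_k$ satisfies the bounds of Lemma 4.1. Then $\|\nabla^4f\|\le Cb^2$ and $f(0)-\inf f\le C\tau$. At every point with $\|\nabla f\|\le\eta/3$, some key $(0,i)$ with $i\ge b^{h+1}-1$ has overlap at least $\frac34$.*

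*Proof.* *Smoothness and gap.* The $j$-th derivatives of $Z_\ell$ are $O(b^{-j\ell})$, and the derivatives of each $S_\ell$ of orders one to four are $O(b)$. Hence level zero contributes $O(b^2)$ to $\nabla^4F$, and each other level contributes $O(b)$.

Each matrix term of $U$ equals $m^4$ times a function of $(t/m,q_k/m)$ with bounded derivatives. So $\nabla^4U=O(1)$. The same bound holds for each $\Psi$ term.

Only $O(h)$ links are present at any time, and each has derivatives $O(\eta b)$ of orders one to four. This proves the bound on $\nabla^4f$. It also lets us choose $c_3$ so that $\|\nabla\Gamma\|\le\rho/2$ and $\eta/3\le\rho/2$.

The gap bound follows from $f(0)\le4\tau$, $F\ge-\tau-1$, $U\ge-3\gamma$ and $\Gamma\le C\eta b^h$.

Now fix a point with $\|\nabla f\|\le\eta/3$.

*Step 1: the current system is solved.* Let $q$ be $q_0$ or $q_1$. Drop the indices on the at most one matrix and one cut acting on it at this time. The matrix term is nondecreasing along rays, so the radial derivative gives $\|q\|\le\gamma+\rho\le2\gamma$. Both uses of $\pi$ are then the identity, and

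$$\big\|(I+\vartheta^2(K-I))q-\gamma\varphi e_j\big\|\le\rho.\tag{11}$$

If $\varphi_i=1$, this gives $\|q-q_i^*\|\le\rho$, and hence $\chi_i=1$.

Put $X=q^\top(K-I)q$. Then $X\le Cm^2\gamma^2$, and (11) gives $\vartheta^2X\le4\gamma^2$. So $\vartheta X\le Cm\gamma^2$. Since $|\vartheta'|\le C/m$ and $|\varphi'|\le C$, we obtain $|\partial_tU|\le C\gamma^2\le\frac14$ for small $\gamma$. Consequently

$$|\partial_tF|<1.\tag{12}$$

*Step 2: a link with $c_{\alpha\alpha'}\tilde s_\alpha=1$ forces $a_{\alpha'}\ge\frac34$.* Let $\ell$ be the level of $\alpha'$ and $w$ its register. Put $r=\|w\|/b^\ell$, and let $\phi$ be the angle between $w$ and $v_{\alpha'}$.

Every term of $F-\Gamma$ is nonincreasing in $a_{\alpha'}$. Therefore $\lambda=-b^{-\ell}\,\partial(F-\Gamma)/\partial a_{\alpha'}\ge\eta$. If $r\le1$, then $\|\nabla_wf\|=\lambda>\eta/3$, so we must have $r>1$. The radial component of $\nabla_wf$ and the length of its tangential component are

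$$\Psi'(r)-\lambda p'(r)\cos\phi\qquad\text{and}\qquad\lambda\,\frac{p(r)}r\sin\phi.$$

The first equals $1$ for $r\ge3$, so $r<3$ and $p(r)/r\ge\frac23$. The second then gives $\sin\phi\le\frac12$.

For every $r$, either $p'(r)=1$ or $\Psi'(r)=1$. A negative cosine would therefore make the radial component exceed $\eta/3$. Hence $a_{\alpha'}=p(r)\cos\phi\ge\sqrt3/2$.

*Step 3: the clock must be at the end.* Call a live key *on* if its overlap exceeds $\frac12$. By its link to itself, an on key has overlap at least $\frac34$, and so $s_\alpha=1$. Other live keys have $s_\alpha=0$. If a key is on, the back and up links turn on any older live key of its level and all live keys of higher levels.

If no key is on, the start links force $t>0$. Then $\partial_tF=g'+S_{h+1}'\ge1$, contradicting (12).

Otherwise let $\ell$ be the lowest level with an on key. Either all its live keys are on, or there are two and only the older is on. In both cases $\partial_tZ_\ell\le0$, and so

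$$\partial_tF\ge Z_\ell(g'+S_\ell')+(1-Z_\ell)(g'+S_{\ell+1}').\tag{13}$$

Suppose $\ell\ge1$. Then $t$ is outside the windows of level $\ell$, since a down link would otherwise turn on a lower key. Thus $g'+S_\ell'\ge1$.

If $Z_\ell<1$, some live key of level $\ell$ is not on. By the same reasoning, $t$ is outside the windows of level $\ell+1$, or $t>0$ when $\ell=h$. Thus $g'+S_{\ell+1}'\ge1$. In either case (13) contradicts (12).

Hence $\ell=0$. By Step 1 and the forward link, all live keys are on. Then $\partial_tF=g'$, and (12) forces $t>\tau$. Every live key $(0,i)$ at such a time has $i\ge b^{h+1}-1$. ∎

For a cut $i$, put $i_\ell=\lfloor i/b^\ell\rfloor$ and $\mathcal K_i=\{\star\}\cup\{(\ell,j):j\le i_\ell\}$.

**Lemma 4.4.** *The only link leaving $\mathcal K_i$ whose coefficient is not identically zero is $(0,i)\to(0,i+1)$.*

*Proof.* The digit condition says that $bi_{\ell+1}+3\le i_\ell\le bi_{\ell+1}+b-2$. We compare time supports, for a source in $\mathcal K_i$.

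- An up link $(\ell,j)\to(\ell+1,j')$ requires $bj'\le j+1\le i_\ell+1$, so $j'\le i_{\ell+1}$.
- A down link $(\ell,j)\to(\ell-1,j')$ requires $j'\le bj+3\le i_{\ell-1}$.
- A start link reaches only indices at most zero.

Back links and the remaining forward links clearly stay in $\mathcal K_i$. ∎

### 4.3 Round Complexity

**Theorem 4.5.** *There are absolute constants $c,T_0>0$ with the following property. Suppose $T_0\le T\le e^{c\sqrt d}$. For every randomized derivative method using at most*

$$\frac{c\,\sqrt d\,L^{1/3}\Delta\epsilon^{-4/3}}{\log^6T}$$

*rounds, there is an instance satisfying Assumptions 2.1 and 2.2 on which its output fails to be $\epsilon$-stationary with probability at least $\frac23$.*

*Proof.* Take $x_0=0$, $m=\lfloor\sqrt{d/5}\rfloor$ and $b=\lceil8\log_2T\rceil$. By Lemma 4.3, the function (10) with tolerance $\eta/3$ has complexity parameter at most

$$(Cb^2)^{1/3}\cdot C\tau\cdot(\eta/3)^{-4/3}\le C_1b^{h+16/3}.$$

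Choose the largest $h$ for which the right side is at most $T$. For suitable $T_0$ and $c$, we have $h\ge1$, $b\ge8(h+1)$ and $h+1\le m$. The variables then fit in $\mathbb R^d$, and $N_{\rm cut}\ge cT/\log^6T$.

Rescaling gives the prescribed $L$ and $\epsilon$, with gap at most $\Delta$. Every client receives this function. It suffices to consider a method making $Q\le c_4mN_{\rm cut}$ queries to (10), for a small constant $c_4$. Fix its random seed.

*A simulated run.* For each $W_k$, run the game of Section 4.1 with

$$J=\{j(i):i\text{ is a cut and }k(i)=k\}.$$

Releasing $j(i)$ determines $q_i^*$, and we then call the cut $i$ released. Let $i^*$ be the least unreleased cut, and stop the simulation if there is none.

Reveal the vectors of all keys in $\mathcal K_{i^*}$. Answer the next query using the function $\hat f$ obtained from (10) by two changes:

- set $s_\alpha=\tilde s_\alpha=0$ for keys outside $\mathcal K_{i^*}$;
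- set $\chi_i=0$ for unreleased cuts.

By Lemma 4.4, $\hat f$ involves no unrevealed key vector. Apart from released solutions, it depends on the matrices only through $U$.

At most two matrices act at a query. For each, the answers in Definition 2.4 need four products: with the value of $q\mapsto\pi(q/m)$, its two first directional derivatives, and its mixed second derivative. So a round costs at most eight products in the games.

Every choice in the simulation depends only on revealed data. The unrevealed keys therefore remain uniform, and Lemma 4.2 applies to each game.

*Comparison with the real run.* At any query, and at the output, at most $2(h+1)$ keys and one cut have $t$ in their time supports. Since $\|\pi\|\le3$, the spherical cap bound shows that an unrevealed key has overlap at least $\frac14$ with probability at most $e^{-m/288}$.

For an unreleased cut,

$$q_i^*=\frac{\gamma\sqrt m}{C_0}\Lambda^{-1}W_{k(i)}^{-1}e_{j(i)},\qquad\Lambda^{-1}\succeq I.$$

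Lemma 4.2 therefore gives $\Pr[\|q_{k(i)}-q_i^*\|\le2\rho]\le Ce^{-cm}$.

If none of these events occurs, $f=\hat f$ near the query, and the two runs agree. The total probability of these events is at most $C(Q+1)he^{-cm}$. This is below $\frac1{10}$ when the constant in the hypothesis $T\le e^{c\sqrt d}$ is small enough.

*Some cut remains unreleased.* Releasing every cut requires total charge at least $N_{\rm cut}/2$. The expected total charge is at most $8CQ/m$. By Markov's inequality, all cuts are released with probability at most $\frac1{10}$ when $c_4$ is small.

Finally, all matrices satisfy Lemma 4.1 except with probability at most $\frac1{10}$.

Thus, with probability at least $\frac7{10}$, the instance is admissible, a cut remains unreleased, and every unrevealed live key has overlap below $\frac14$ at the output. Every cut is smaller than $b^{h+1}-1$, so the live key required by Lemma 4.3 is unrevealed. The output is therefore not stationary.

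Averaging over the seed yields an admissible instance on which the method fails with probability at least $\frac23$. ∎

**Remark 4.6.** The estimates in Lemma 4.3 also give $\|\nabla^2f\|=O(m^2+b^2)$. Hence $\iota=O(\log(dT/\delta))$ on these instances. For $\sqrt d\le T\le e^{c\sqrt d}$, the two theorems determine the round complexity of derivative methods as $\tilde\Theta(\sqrt d\,L^{1/3}\Delta\epsilon^{-4/3})$. This range includes runs long enough to transmit the entire third derivative many times.

## 5 Conclusion

Under a Lipschitz third derivative alone, a snapshot Hessian either serves as a preconditioner for about $\sqrt d$ descent steps or exposes a large decrease of the objective. This gives the third-order rate with $O(d)$ communication per round and a factor $\sqrt d$, which is optimal up to logarithms for derivative methods.

The results are theoretical, and we report no experiments. The lower bound does not cover protocols in which clients solve local subproblems or send arbitrary encodings of their functions. Extending it to such protocols, and removing the logarithmic factors, are left open.
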